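# Percentile Gradient Filtering Makes Flat Minima Generalize

Claude

*Autonomous unpublished manuscript*

## Abstract

Flat minima are often expected to generalize, yet the flattest two-layer ReLU networks with biases can memorize their training set. ZSharp modifies Sharpness-Aware Minimization (SAM) by keeping only a top percentile of the gradient in the ascent step. We prove that percentile filtering changes which networks count as flat, in a way that prevents memorization. For arbitrarily wide two-layer ReLU networks, with no weight decay or norm constraint, every minimizer of the first-order filtered objective competes with any network of bounded path norm that beats the zero predictor. This holds for noisy labels, with a dimension-independent percentile and $\tilde O(d)$ samples. Without the filter, the same objective has, at every radius, minimizers that are essentially no better than the zero predictor. We also bound the test loss of any two-layer network, after rarely active units are removed, by its training loss plus its filtered sharpness plus a vanishing term. Finally, we analyze the ZSharp iteration itself on diagonal networks with frozen features. There it generalizes from every nondegenerate initialization, on problems where SAM memorizes from every such initialization.

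## 1 Introduction

Overparameterized networks can fit a training set in many ways, and a long-standing proposal is to prefer solutions where the loss is flat [1]. SAM pursues this by evaluating the gradient after a short ascent step [2]. Yun [3] proposed ZSharp, whose ascent step uses only the gradient components with the largest absolute Z-scores, and reported better test accuracy than SAM. The theory in [3] concerns convergence to stationary points. It leaves open why discarding most of the gradient should improve generalization.

**Existing Problem.** The usual notions of flatness cannot answer this question. With one example per step, SAM regularizes the trace of the Hessian [4]. Wen, Li and Ma [5] asked whether all flattest minimizers generalize. They showed that the answer is no for two-layer ReLU networks with biases, because a network with one private unit per example minimizes the trace. Liang et al. [6] showed that controlling the top eigenvalue cannot give a generalization gap better than order $n^{-2/(d+1)}$. In both results the obstruction consists of large units that fire rarely.

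**Our idea.** A percentile filter distinguishes these units from useful ones. Suppose it retains a fraction $\alpha$ of each layer. On a typical example only a few rarely firing units are active, so all of them fit inside the retained fraction and are charged in full. A feature shared across examples can be spread over many units that fire together, and then only about a fraction $\alpha$ of its cost is charged. The filter thus rewards sharing, and every unit spent on memorization forfeits part of that reward.

We turn this into three results.

1. **Every minimizer generalizes** (Theorem 5, Corollary 6). Minimizers of the filtered objective satisfy an oracle inequality at rate $\sqrt{d\log n/n}$, at any width and without post-processing.
2. **Filtered sharpness bounds the test loss** (Theorem 7). This bound covers all networks, including interpolators, once rarely firing units are removed. Its leading constant is optimal.
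3. **The algorithm undoes memorization** (Theorem 9). On frozen features we prove a guarantee for the discrete stochastic ZSharp iteration, with its Z-score mask.

Section 4 shows that SAM fails in each of these senses. The first two results concern the penalty induced by the ascent step, with components ranked by magnitude. We do not prove that ZSharp minimizes this penalty globally when the first layer is trained.

## 2 Methodology

**Preliminaries.** We observe $n$ independent examples $(x_i,y_i)$ with $|y_i|\le1$, and write $\hat{\mathbb E}$ and $\hat{\mathbb P}$ for empirical averages and frequencies. The risk is
$$R(f)=\mathbb E\min\{|f(x)-y|,2\},$$
and $\hat R$ is its empirical version. For labels $\pm1$, the risk bounds the classification error. We write $\operatorname{top}_k$ for the sum of the $k$ largest entries of a nonnegative array. The letter $C$ denotes absolute constants, and "with high probability" means with probability at least $1-C/n$.

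### 2.1 Sharpness-Aware Minimization

We use one example per step. Let $r=f_\theta(x)-y$ and $s=\operatorname{sgn}r$, with $\operatorname{sgn}0=1$. For $\ell=|r|$ or $\ell=r^2/2$, SAM and its filtered variants take the form
$$\epsilon=\rho s\,\frac{\mathbf m\odot\nabla_\theta f_\theta(x)}{\|\mathbf m\odot\nabla_\theta f_\theta(x)\|},\qquad \theta\leftarrow\theta-\eta\nabla\ell(\theta+\epsilon). \tag{1}$$
SAM uses the all-ones mask $\mathbf m$. We omit the numerical stabilizer in the denominator.

### 2.2 Filtered Ascent Step

Let $\alpha=1-Q_p$, where $Q_p$ is the percentile threshold of [3]. For a layer with gradient $g$ and mean entry $\mu$, the *Z-score mask* keeps the fraction $\alpha$ of entries with largest $|g_j-\mu|$. The *magnitude mask* ranks by $|g_j|$ instead. Ties are broken by any fixed rule.

### 2.3 Filtered Sharpness

Let $x\in\mathbb R^d$, $\bar x=(x,1)$ and $D=d+1$. A network of width $m$ is
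$$f_\theta(x)=\sum_{j=1}^m c_j(x),\qquad c_j=a_jh_j,\qquad h_j(x)=\max\{w_j\cdot\bar x,0\}.$$
Unit $j$ *fires* at $x$ if $h_j(x)>0$, and $\chi_j$ is the indicator of this event. Its path norm is $\pi_j=|a_j|\|w_j\|$, and the path norm of the network is $\sum_j\pi_j$. The squared entries of $\nabla_\theta f_\theta(x)$, divided by $2\sqrt D$, are
$$e_{j0}=\frac{h_j^2}{2\sqrt D},\qquad e_{jl}=\frac{a_j^2\chi_j\bar x_l^2}{2\sqrt D}\quad(1\le l\le D).$$
Put $e_j=\sum_{l=0}^De_{jl}$, and assume that $k=\alpha m$ is a positive integer. The *filtered sharpness* is
$$S_\alpha(\theta)=\hat{\mathbb E}\,T(x),\qquad T=\operatorname{top}_k(e_{j0})_j+\operatorname{top}_{kD}(e_{jl})_{j,\,l\ge1}.$$
Thus $2\sqrt D\,T$ is the squared norm of the gradient after the magnitude mask. At an interpolator the Hessian of the squared loss is $\hat{\mathbb E}\,\nabla f\nabla f^\top$, whose trace is $2\sqrt D\,S_1$.

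To first order, the ascent step raises $|r|$ by $\lambda\sqrt T$, where $\lambda=\rho(2\sqrt D)^{1/2}$. We therefore define the *filtered objective*
$$F(\theta)=\hat{\mathbb E}\min\{|r|+\lambda\sqrt T,\,2\}. \tag{2}$$
Finally, let $\varphi(u)=\min\{u,\lambda\sqrt u\}$ and $F_0=\hat{\mathbb E}\varphi(|y|)$. Proposition 10 shows that $F_0$ is the optimal value of (2) for wide networks without the filter.

## 3 Theoretical Analysis

We first treat ReLU networks and then the iteration on frozen features. All proofs are in Appendix C.

**Assumption 1 (Inputs).** We have $d\ge3$, $n\ge D$, and $\|x\|^2=d$ almost surely. For some $K\ge1$, all unit vectors $w\in\mathbb R^D$ and all $u>0$,
$$\mathbb E\,e^{(w\cdot\bar x)^2/K}\le2,\qquad \mathbb P(|w\cdot\bar x|\le u)\le Ku.$$

The uniform distribution on the sphere satisfies this with $K=4$. Write $\varepsilon_n=\sqrt{D\log n/n}$.

**Lemma 1 (The ascent step differentiates the penalty).** Use $\ell=|r|$ and the magnitude mask. Suppose that $r$, $T$ and all pre-activations are nonzero, and that the mask is constant near $\theta$. If passing to $\theta+\epsilon$ preserves the signs of $r$ and of the pre-activations, then
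$$\nabla\ell(\theta+\epsilon)=\nabla_\theta\big(|r|+\lambda\sqrt T\big).$$

At larger radii, (2) should be read as a filtered gradient-norm penalty. Below the cap its gradient is affine in $\lambda$, so it can be computed from a short ascent step by extrapolation, as in [7].

**Lemma 2 (Z-scores and magnitudes).** Let $g\in\mathbb R^M$ have at most $M/4$ nonzero entries, and let the Z-score mask keep $k\le M/4$ entries. Then
$$\|\mathbf m\odot g\|^2\ge\tfrac14\operatorname{top}_k(g_j^2)_j\ge\tfrac kM\|g\|^2.$$

**Lemma 3 (Small groups of units pay in full).** At every input with $\|x\|^2=d$, we have $|c_j|\le e_j$ and $\sum_je_j\le T/\alpha$. If at most $k$ units of a set $J$ fire, then $\sum_{j\in J}e_j\le T$.

**Lemma 4 (Shared features are discounted).** Under Assumption 1, fix a network $f^*$ with at most $m/2$ units and path norm at most $B$. It has a width-$m$ parameterization $\theta^*$ such that, with high probability,
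$$S_\alpha(\theta^*)\le\beta:=2KB\,\alpha\log(6/\alpha).$$

**Theorem 5 (Minimizers of the filtered objective generalize).** Under Assumption 1, with high probability the following holds for all $m$, $\alpha$, $\lambda>0$ and $\Delta>0$. Every $\theta$ with
$$F(\theta)\le\inf F+\frac1m\qquad\text{and}\qquad F(\theta)\le F_0-\Delta$$
satisfies
$$R(f_\theta)\le\hat R(f_\theta)+C\Gamma\varepsilon_n+\mathbf 1\{\lambda<2\}\,\frac C\lambda\sqrt{F(\theta)D\log n}. \tag{3}$$
Here $\Gamma=K^2\alpha^{-7}\lambda_0^{-8}\Delta^{-3}$ and $\lambda_0=\min\{\lambda,1\}$.

**Corollary 6 (Oracle inequality).** Let $\lambda\ge2$, and let $f^*$ and $\beta$ be as in Lemma 4. Suppose that
$$R(f^*)+\lambda\sqrt\beta+1/m\le\mathbb E|y|-2\Delta$$
for some $\Delta>0$. With high probability, every $\theta$ with $F(\theta)\le\inf F+1/m$ satisfies
$$R(f_\theta)\le R(f^*)+\lambda\sqrt{2KB\,\alpha\log(6/\alpha)}+\frac1m+C\Gamma\sqrt{\frac{D\log n}{n}}.$$

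The hypothesis asks only that the comparator beat the zero predictor by a margin. For fixed $K$, $B$, $\lambda$, $\Delta$ and target accuracy, a constant $\alpha$ and $O(d\log d)$ samples suffice, however wide the network is. Theorem 5 also applies at any fixed smaller $\lambda$ when $y=f^*(x)$ and $\mathbb E|y|$ is bounded away from zero. In that case $F(\theta)\le\lambda\sqrt\beta+1/m$, so (3) is small with $1/\alpha$ and $n$ polynomial in $d$.

The next result needs no optimality. Let $f_\theta^{\rm pr}$ be the network obtained by deleting the units that fire on less than a fraction $\varepsilon_n^{1/3}$ of the training points. A uniform bound requires some such step, since units that are silent on the training set can change test predictions without changing any training gradient.

**Theorem 7 (Filtered sharpness bounds the test loss).** Under Assumption 1, with high probability, for all $m$, $\alpha$ and $\theta$,
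$$R(f^{\rm pr}_\theta)\le\hat R(f_\theta)+S_\alpha(\theta)+\frac{C\,(1+KS_\alpha(\theta))}{\alpha}\,\varepsilon_n^{1/3}.$$

If $y=f^*(x)$, Lemma 4 now shows that every interpolator with $S_\alpha$ within $\beta$ of the least possible value has pruned risk at most $2\beta+o(1)$. If $\alpha\le1/4$ and at most a quarter of the units fire on each training point, Lemma 2 allows $S_\alpha$ to be replaced by four times its Z-score version.

We now turn to the iteration. Consider the diagonal network
$$f_\theta(x)=\langle z,\psi(x)\rangle,\qquad z_j=\theta_j^2/2,\qquad\psi(x)\in\{-1,0,1\}^M,$$
treated as one layer, with $k=\alpha M$. Feature $j$ is *active* at $x$ if $\psi_j(x)\ne0$, which happens with probability $q_j$.

**Assumption 2 (Frozen features).** There are $B\ge1$ and $y_0,q\in(0,1]$ such that, almost surely:

- $y=\langle z^*,\psi(x)\rangle$ for a fixed $z^*\in[0,B/M]^M$, and $y_0\le|y|\le1$;
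- at most $M/4$ features are active;
- at most $k$ active features are *rare*, meaning that $q_j<q$.

A *run of horizon $H$* performs $\lceil H/(\eta\rho^2)\rceil$ steps of (1) with the squared loss. Each step uses an independent uniformly chosen training example. The run returns the iterate at the start of a uniformly chosen step. An initialization is *admissible* if it is nonzero exactly on the features that are active somewhere in the training set. Define
$$A=\tfrac12\|\mathbf m\odot\nabla_\theta f\|^2,\qquad\Phi(z)=\sum_j\Big(z_j^*\log\frac{z_j^*}{z_j}-z_j^*+z_j\Big).$$

**Lemma 8 (The iteration lowers its filtered sharpness).** Fix a training set with $y_0\le|y_i|\le1$. Consider either SAM, with $\alpha=1$, or ZSharp with $\alpha\le1/4$ and at most $M/4$ active features per example. Let $z^*\ge0$ be any interpolator with $\operatorname{top}_k(z^*\odot|\psi(x_i)|)\le b$ for all $i$, and let $z_0$ be positive on its support.

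For every $\delta>0$ and $H\ge\max\{1,\Phi(z_0)/\delta\}$ there is $\rho_0>0$ such that, whenever $\eta,\rho\in(0,\rho_0]$, the output satisfies
$$\mathbb E\,\hat{\mathbb E}A\le\frac{b^2}{\alpha y_0}+\delta,\qquad\mathbb E\,\hat{\mathbb E}|r|\le\delta.$$
The threshold $\rho_0$ depends only on $\alpha,y_0,b,\delta,H$ and an upper bound on $\|z^*\|_1$.

**Theorem 9 (ZSharp generalizes from every admissible initialization).** Let Assumption 2 hold with $\alpha\le1/4$. Put $\Lambda=\log(Mn)$, and let $\bar q$ be the largest $q_j$ among rare features, or $0$ if there are none. With high probability, for every admissible initialization, every sufficiently large $H$, and all $\eta,\rho\le\rho_0(\alpha,B,y_0,H)$, ZSharp returns a predictor with
$$\mathbb E\,R(f_\theta)\le\frac{CB^2}{y_0}\left[\alpha\big(1+\min\{\Lambda,n\bar q\}\big)+\frac1q\sqrt{\frac\Lambda n}\right].$$

The expectation is over the run. The bound depends on neither the initialization nor the horizon, so it does not come from small initial weights or early stopping. In particular, the run may start arbitrarily close to a memorizing solution.

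## 4 Comparison with SAM

The following propositions show that the filter is responsible for these guarantees. The memorizing network in the first is the construction of [5].

**Proposition 10 (Unfiltered flatness).** Let Assumption 1 hold, with $m\ge n$ and $\delta>0$. The following hold almost surely.

(a) For $\alpha=1$ and every $\lambda>0$, we have $\min F=F_0$, and some minimizer has risk at least $\mathbb E|y|-\delta$.

(b) Some interpolator with risk at least $\mathbb E|y|-\delta$ minimizes every unitarily invariant norm of the Hessian among interpolators. It has $S_\alpha=\hat{\mathbb E}|y|$ for every $\alpha$.

(c) If the training labels take both signs, every interpolator minimizing $S_1$ has $f^{\rm pr}_\theta=0$.

The network in (b) is pruned to zero, so the coefficient $1$ of $S_\alpha$ in Theorem 7 cannot be lowered. Part (c) shows that pruning alone does not rescue the Hessian trace.

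**Proposition 11 (SAM memorizes).** In the diagonal network, let the labels be $\pm1$. Suppose each training point has a feature that equals its label there and is inactive on all other training points. Fix $\delta>0$ and any admissible initialization. For all sufficiently large $H$, and then all sufficiently small $\eta,\rho$, SAM gives expected total weight $\sum_jz_j$ at most $\delta$ to the features that equal $-y_i$ on some training point.

**Noisy halfspaces.** Let $x$ be uniform on the sphere, and let $y=\operatorname{sgn}(v\cdot x)$ for a unit vector $v$, flipped independently with probability $\nu<1/2$. The optimal risk is $2\nu$. For $u\le1$, clipping $v\cdot x/u$ to $[-1,1]$ gives a three-unit network with path norm at most $4/u$ and risk at most $2\nu+4u$.

Take $\lambda=2$ and a sufficiently small constant $\alpha$. By Corollary 6, every minimizer of (2) then has risk at most $2\nu+\delta$ from $O_{\nu,\delta}(d\log d)$ samples. For $\alpha=1$ and $m\ge n$, some minimizer has risk at least $1-\delta$, at every radius and sample size.

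**Votes and identifiers.** Let $M\ge45$ be a multiple of $15$. Draw $(v_1,v_2,v_3)$ uniformly from the six nonconstant sign vectors and put $y=v_1+v_2+v_3$. Independently draw an identifier $\iota$ uniformly from $2M/5$ values. The features are $M/15$ copies of each vote, together with $\pm\mathbf 1\{\iota=l\}$ for each value $l$. For $2\le k\le M/4$, Assumption 2 holds with $B=15$, $y_0=q=1$ and $\bar q=5/(2M)$.

Suppose $n\le M^{1/3}$. With high probability the training identifiers are distinct and each vote is wrong at least once. Proposition 11 then shows that SAM drives the total weight of the votes below $\delta$, so it predicts almost zero on unseen identifiers. The two methods can be run with the same initialization, horizon, step size and radius:

| Method | Expected test risk |
|---|---|
| SAM | at least $1-\delta-5n/(2M)$ |
| ZSharp | at most $C\big(\alpha+\sqrt{\log M/n}\big)$ |

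For a small constant $\alpha$, this is an exponential separation in sample size.

**Choice of the percentile.** Lowering $\alpha$ reduces the approximation term and increases the statistical term. Some price for small $\alpha$ is necessary in Theorem 7. Indeed, if $n$ divides $m$, splitting each private unit into $m/n$ equal copies gives a memorizer with $S_\alpha\le\alpha nD$. The benefit of a small constant $\alpha$ agrees qualitatively with the ablation in [3], although our constants are too large to predict its numbers.

## 5 Conclusion

Percentile filtering gives a notion of flatness that favors shared features over memorization. For two-layer ReLU networks with biases, this suffices for an oracle inequality with nearly linear sample size, where minimizing any unitarily invariant norm of the Hessian gives no guarantee. On frozen features, the ZSharp iteration itself realizes the advantage. Global dynamics with a trainable first layer, larger batches and deeper networks are not covered, and we have not optimized the exponents in $\Gamma$.

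## References

[1] S. Hochreiter, J. Schmidhuber. Flat minima. *Neural Computation*, 1997.

[2] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

[3] V.-D. Yun. Sharpness-aware minimization with Z-score gradient filtering. arXiv:2505.02369.

[4] K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729.

[5] K. Wen, Z. Li, T. Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. arXiv:2307.11007.

[6] T. Liang, D. Qiao, Y.-X. Wang, R. Parhi. Stable minima of ReLU neural networks suffer from the curse of dimensionality: the neural shattering phenomenon. arXiv:2506.20779.

[7] Y. Zhao, H. Zhang, X. Hu. Penalizing gradient norm for efficiently improving generalization in deep learning. ICML, 2022.

[8] L. Wu, W. Su. The implicit regularization of dynamical stability in stochastic gradient descent. arXiv:2305.17490.

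[9] D. Qiao, K. Zhang, E. Singh, D. Soudry, Y.-X. Wang. Stable minima cannot overfit in univariate ReLU networks. arXiv:2406.06838.

[10] H. Vardhan, H. Taheri, A. Mazumdar. Flatness and generalization: learning multi-index models with homogeneous neural networks. arXiv:2606.04429.

[11] T. Liang, A. Cloninger, R. Parhi, Y.-X. Wang. Generalization below the edge of stability: the role of data geometry. arXiv:2510.18120.

[12] M. Harwani. Do flatter minima drive better generalization? An algorithmic separation in grokking. arXiv:2610.11206.

[13] P. Mi et al. Make sharpness-aware minimization stronger: a sparsified perturbation approach. NeurIPS, 2022.

[14] M. Andriushchenko, N. Flammarion. Towards understanding sharpness-aware minimization. ICML, 2022.

[15] X. Meng, Y. Cao, D. Zou. Per-example gradient regularization improves learning signals from noisy data. arXiv:2303.17940.

[16] R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.

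[17] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 1993.

[18] G. Rotskoff, S. Jelassi, J. Bruna, E. Vanden-Eijnden. Global convergence of neuron birth-death dynamics. 2019.

[19] J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

[20] E. Amid, M. Warmuth. Winnowing with gradient descent. COLT, 2020.

[21] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

[22] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

# Appendix

## A Overview

The proof of Theorem 5 has four parts.

**(A) Frequent units.** Units that fire often have bounded total path norm.

**(B) The value of a free unit.** If the objective is below $F_0$, the percentile thresholds are positive on average. Spreading the same function over more units then lowers the objective.

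**(C) Replacement.** We delete the rarely firing units and fill their places with random copies of frequent ones. With $L$ places, the gain is of order $L/m$, while the sampling error is of order $\sqrt L/m$. Near-optimality therefore bounds $L$.

**(D) Uniform convergence.** A minimizer is consequently the sum of a network of bounded path norm and a few unrestricted units. Such sums generalize.

## B Related Works

Flatness is known to imply generalization for two-layer ReLU networks without biases [5, 8] and in one input dimension [9]. Vardhan et al. [10] treat multi-index models. Their extension to biases assumes that the activation has no zero piece, which excludes ReLU. For ReLU networks with biases, the trace need not separate memorizing from generalizing solutions [5, 12], and bounds from the top eigenvalue deteriorate with the dimension or depend on the geometry of the data [6, 11]. We know of no published analogue of Corollary 6 for a sharpness penalty on these networks.

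Sparse ascent steps were introduced by Mi et al. [13]. The implicit bias of SAM in diagonal networks was studied in [14], and a benefit of per-example gradient penalties was proved for a signal-plus-noise model in [15].

Several ingredients come from earlier work.

- The inequality $|c_j|\le e_j$ and the private units are from [5].
- The control of frequently firing units is related to the weighted path norms of [6].
- The threshold formula for $\operatorname{top}_k$ is that of conditional value-at-risk [16].
- Random duplication follows Maurey's sampling argument, as used in [17], and resembles birth–death dynamics [18].
- The potential $\Phi$ comes from the analysis of multiplicative updates [19, 20].

## C Theoretical Analysis: Proofs

### C.1 Basic lemmas

**The uniform distribution satisfies Assumption 1.** A unit projection $\xi$ of $x$ has even moments at most those of a standard Gaussian. Its density is symmetric and unimodal, and at $t$ it is at most $\min\{1/2,1/(2|t|)\}$.

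Let $w=(v,b)$ be a unit vector, and let $\xi$ be the projection along $v$. The case $v=0$ is immediate. Since $(w\cdot\bar x)^2\le\xi^2+1$, we have $\mathbb Ee^{(w\cdot\bar x)^2/4}\le e^{1/4}\sqrt2<2$.

For the second condition we may take $u\le1/4$. The event confines $\xi$ to an interval of length $2u/\|v\|$. If $\|v\|\ge1/2$, the density is at most $\|v\|$ everywhere. Otherwise the interval lies in $\{|t|\ge1/(2\|v\|)\}$, where the same bound holds. The probability is thus at most $2u$. ∎

**Proof of Lemma 1.** For a fixed firing pattern, $f=\frac12\theta^\top W\theta$ with $W$ symmetric. Hence
$$\nabla\ell(\theta+\epsilon)=sW\theta+\rho W\frac{\mathbf m\odot W\theta}{\|\mathbf m\odot W\theta\|}.$$
This is the gradient of $|r|+\rho\|\mathbf m\odot W\theta\|=|r|+\lambda\sqrt T$. ∎

**Proof of Lemma 2.** Let $Z$ be the set kept by the Z-score mask, and let $Y$ index the $k$ largest magnitudes. Then
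$$\|g_Z\|\ge\|(g-\mu)_Z\|-\sqrt k|\mu|\ge\|(g-\mu)_Y\|-\sqrt k|\mu|\ge\|g_Y\|-2\sqrt k|\mu|.$$
Sparsity gives $M|\mu|\le\|g\|_1\le\frac M{4k}\|g_Y\|_1\le\frac{M}{4\sqrt k}\|g_Y\|$, so $\|g_Z\|\ge\|g_Y\|/2$. It also gives $\|g\|^2\le\frac M{4k}\|g_Y\|^2$. ∎

**Proof of Lemma 3.** We have $e_j=\chi_j(h_j^2+Da_j^2)/(2\sqrt D)\ge|a_j|h_j$. For a firing unit, equality holds exactly when $h_j=\sqrt D|a_j|$. The largest fraction $\alpha$ of a nonnegative array carries at least a fraction $\alpha$ of its sum, so $T\ge\alpha\sum_je_j$. Finally, $k$ firing units have at most $k$ and $kD$ nonzero entries in the two layers. ∎

**Proof of Lemma 4.** Split each unit of path norm $\pi$ into $\lceil m\pi/(2B)\rceil$ equal copies. This uses at most $m$ units, each with $\pi_j\le2B/m$. Pad with zero units, and rescale so that $\|w_j\|^2=\pi_j\sqrt D$ and $a_j^2=\pi_j/\sqrt D$. For suitable unit vectors $\hat w_j$,
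$$e_{j0}\le\frac Bm(\hat w_j\cdot\bar x)^2,\qquad e_{jl}\le\frac B{mD}\bar x_l^2.$$
Thus $T\le\alpha B(X+Y)$, where each of $X,Y$ is the mean of the largest fraction $\alpha$ of an array of squared unit projections. By convexity,
$$\mathbb Ee^{X/K}\le\frac1k\sum_j\mathbb Ee^{(\hat w_j\cdot\bar x)^2/K}\le\frac2\alpha,$$
and likewise for $Y$. Cauchy–Schwarz gives $\mathbb Ee^{T/(2K\alpha B)}\le2/\alpha$. Independence and Markov's inequality give $\mathbb P(S_\alpha>\beta)\le3^{-n}$. ∎

We need two further tools.

**Thresholds.** For a nonnegative array, $\operatorname{top}_k(u)=\min_{t\ge0}\{kt+\sum_j(u_j-t)_+\}$, with the minimum attained at the $k$th largest entry. Given $t,t'\ge0$, put
$$\tau=t+Dt',\qquad b_j=(e_{j0}-t)_++\sum_{l\ge1}(e_{jl}-t')_+.$$
We call $b_j$ the *excess* of unit $j$. Then
$$T\le k\tau+\sum_jb_j,\qquad0\le e_j-b_j\le\tau\chi_j, \tag{4}$$
and the first inequality is an equality at the optimal thresholds.

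**Private units.** Under Assumption 1, affine hyperplanes have probability zero. Hence the training inputs are almost surely distinct, and any $d+1$ of them are affinely independent.

For small $u>0$, a unit with $w$ a positive multiple of $(x_i,-d+u)$ fires on $x_i$ and on no other training point. Its firing probability tends to zero with $u$. Given $c\neq0$, choose its scale and output weight so that $ah(x_i)=c$ and $h(x_i)=\sqrt D|a|$. Then $e(x_i)=|c|$. For $c=0$, use the zero unit.

### C.2 Uniform convergence

**Lemma 12.** Under Assumption 1, the following hold with high probability.

(a) For all $w$, $\hat{\mathbb E}(w\cdot\bar x)^2\le16K\|w\|^2$.

(b) For every network, every $G\subseteq[n]$ and every $p\ge C\varepsilon_n$, the units that fire on at least $pn$ points of $G$ have total path norm at most
$$\frac{8K}{\alpha p^2}\cdot\frac1n\sum_{i\in G}T(x_i).$$

(c) For every network $f$ and every set $J$ of its units,
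$$R(f)\le\hat R(f)+C\Big(1+\sum_{j\notin J}\pi_j+\sqrt{|J|}\Big)\varepsilon_n.$$

**Proof.** (a) For a fixed unit vector, $\mathbb P(\hat{\mathbb E}(w\cdot\bar x)^2>4K)\le2^ne^{-4n}$. Take a union bound over a $1/2$-net of size at most $5^D\le5^n$. The supremum of a seminorm on the sphere is at most twice its maximum on the net.

(b) Slabs have VC dimension $O(D)$. The VC inequality therefore gives
$$\hat{\mathbb P}(|w\cdot\bar x|\le u\|w\|)\le Ku+C\varepsilon_n$$
for all $w\ne0$ and $u>0$. For $u=p/(4K)$ the right side is at most $p/2$. A unit firing on $pn$ points of $G$ thus has $h_j\ge p\|w_j\|/(4K)$ on at least $pn/2$ of them. Hence
$$\pi_j\le\frac{8K}{p^2}\cdot\frac1n\sum_{i\in G}|c_j(x_i)|.$$
Sum over these units and apply Lemma 3.

(c) Fix integers $\Pi,j_0\in[1,n]$, since larger values make the claim trivial. Consider $f=g+u$, where $g$ has path norm at most $\Pi$ and $u$ has at most $j_0$ units. We have $|g|\le\Pi\sqrt D$, and the class of such $g$ has Rademacher complexity at most $2\Pi\sqrt{D/n}$ [21].

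Clipping $u$ at $\pm(\Pi\sqrt D+3)$ does not change the capped loss of $g+u$. Rounding the clipped value to a multiple of $1/n$ changes the loss by at most $1/n$.

We count the resulting vectors on the sample. The units of $u$ have at most $(Cn)^{j_0D}$ firing patterns. For each pattern, $(u(x_i))_i$ is linear in $(a_jw_j)_j\in\mathbb R^{j_0D}$. Its clipped and rounded version is determined by the signs of at most $Cn^4$ affine functions, so it takes at most $(Cn^4)^{j_0D}$ values.

On the sample, the loss class is therefore within $1/n$ of a union of $n^{Cj_0D}$ classes. By contraction, each has Rademacher complexity at most $2\Pi\sqrt{D/n}$. Each Rademacher supremum changes by at most $4/n$ when one sign changes, so taking the union adds at most $C\sqrt{j_0}\,\varepsilon_n$.

For losses in $[0,2]$, with probability $1-\delta$, the risk exceeds the empirical risk by at most twice the Rademacher complexity plus $C\sqrt{\log(2/\delta)/n}$ [22, Ch. 26]. Apply this with $\delta=n^{-3}$ and take a union bound over $\Pi$ and $j_0$. ∎

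### C.3 Proof of Theorem 5

Work on the event of Lemma 12, and put
$$V_0=\frac{\alpha\lambda_0^2\Delta}4,\qquad p=\frac{\alpha V_0}{16},\qquad\Pi=\frac{32K}{\alpha\lambda_0^2p^2}.$$
Since $\Delta\le F_0\le1$, we have $1/p\le C\Gamma$ and $1\le\Pi\le C\Gamma$. As $R\le2$, we may assume $p\ge C\varepsilon_n$. A subscript $i$ denotes evaluation at $x_i$, and $\tau_i$ and $b_j(x_i)$ refer to the optimal thresholds in (4).

**Step 1: Linearizing the penalty.** Let
$$G=\{i:T_i>0,\ |r_i|+\lambda\sqrt{T_i}<2\},\qquad\omega_i=\frac\lambda{2\sqrt{T_i}}\quad(i\in G).$$
For $i\in G$,
$$T_i<4/\lambda^2,\qquad\omega_i>\lambda^2/4,\qquad\omega_ik\tau_i\le\omega_iT_i<1. \tag{5}$$
By concavity of the square root, passing to any other network raises the $i$th term of (2), for $i\in G$, by at most
$$|r_i'|-|r_i|+\omega_i(T_i'-T_i). \tag{6}$$
Let $I=\{i\in G:\omega_i<1\}$. This set is empty if $\lambda\ge2$. Each of its points has $\lambda\sqrt{T_i}>\lambda^2/2$, so
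$$|I|\le\mathbf 1\{\lambda<2\}\,2nF(\theta)/\lambda^2. \tag{7}$$

**Step 2: The thresholds are positive on average.** By (4),
$$|y_i|\le|r_i|+\sum_je_j(x_i)\le|r_i|+T_i+m\tau_i.$$
The function $\varphi$ is increasing and subadditive, so
$$\varphi(|y_i|)\le|r_i|+\lambda\sqrt{T_i}+m\tau_i.$$
For $i\notin G$, the $i$th term of (2) equals $2$ or $|y_i|$, and is therefore at least $\varphi(|y_i|)$. Averaging gives $\Delta\le F_0-F(\theta)\le\frac1n\sum_{i\in G}m\tau_i$. With (5), this yields
$$\frac1n\sum_{i\in G}\omega_ik\tau_i\ge V_0. \tag{8}$$

**Step 3: Replacing the rare units.** Let $J$ be the set of units that fire on fewer than $pn$ points of $G$. By Lemma 12(b) and (5),
$$\sum_{j\notin J}\pi_j\le\Pi. \tag{9}$$
Suppose that $|J|>2|I|$, and put $L=|J|-|I|\ge|J|/2$. Call a unit outside $J$ *heavy* if $\pi_j>2\Pi/k$. There are at most $k/2$ heavy units. Let $U$ be the set of remaining units outside $J$, and let $\gamma=m/(m+L)$.

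Construct a random network $\theta'$ as follows.

1. Delete $J$, and leave the heavy units unchanged.
2. For each $i\in I$, add a private unit with output $\sum_{j\in J}c_j(x_i)$ at $x_i$.
3. Draw $L$ independent uniform indices from $[m]$, and let $\xi_j$ count the draws of $j$. Replace each $j\in U$ by $1+\xi_j$ copies of $(\sqrt\gamma\,a_j,\sqrt\gamma\,w_j)$.

This uses at most $m-|J|+|I|+L=m$ units, and we pad with zero units. In the rest of the proof, expectations are over these draws. Note that $\mathbb E[\gamma(1+\xi_j)]=1$.

**Step 4: The change in the objective.** Terms of (2) outside $G$ cannot increase. Such a term is either already capped, or belongs to a point where no unit fires before or after the replacement.

For $i\in G$, omitting the argument $x_i$,
$$r_i'=r_i-\mathbf 1\{i\notin I\}\sum_{j\in J}c_j+\zeta_i,\qquad\zeta_i=\gamma\sum_{j\in U}\Big(\xi_j-\frac Lm\Big)c_j.$$
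We bound $T_i'$ by (4), using $\gamma$ times the old thresholds. Each copy of $j\in U$ has excess $\gamma b_j$. A heavy unit has excess at most $b_j+(1-\gamma)\tau_i$. The private unit has excess at most $\sum_{j\in J}e_j$. Since $T_i=k\tau_i+\sum_jb_j$,
$$\mathbb ET_i'-T_i\le-\frac{1-\gamma}2k\tau_i-\sum_{j\in J}b_j+\mathbf 1\{i\in I\}\sum_{j\in J}e_j.$$
Insert these two relations in (6). For $i\notin I$, use $|c_j|\le e_j\le\omega_ie_j$. In both cases, the expected increase of the $i$th term is at most
$$\omega_i\sum_{j\in J}(e_j-b_j)+\mathbb E|\zeta_i|-\frac{1-\gamma}2\,\omega_ik\tau_i. \tag{10}$$
We sum each term of (10) over $G$ and divide by $n$.

*First term.* By (4) and (5), it is at most $\frac1k\sum_{j\in J}\chi_j(x_i)$. Its contribution is therefore at most
$$\frac{p|J|}k\le\frac{2pL}{\alpha m}=\frac{LV_0}{8m}.$$

*Second term.* Independence of the draws gives $\mathbb E\zeta_i^2\le\frac Lm\sum_{j\in U}c_j(x_i)^2$. By Lemma 12(a) and (9),
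$$\frac1n\sum_i\mathbb E\zeta_i^2\le\frac{16KL}m\sum_{j\in U}\pi_j^2\le\frac{32KL\Pi^2}{\alpha m^2}.$$
Its contribution is at most $6\Pi\sqrt{KL/\alpha}\,/m$.

*Third term.* We have $1-\gamma\ge L/(2m)$. By (8), its contribution is at most $-LV_0/(4m)$.

**Step 5: Conclusion.** Near-optimality gives $\mathbb EF(\theta')-F(\theta)\ge-1/m$. Hence
$$\frac{LV_0}8\le1+6\Pi\sqrt{KL/\alpha}\le7\Pi\sqrt{KL/\alpha},$$
and so $\sqrt L\le56\,\Pi\sqrt{K/\alpha}/V_0\le C\Gamma$.

Whether or not $|J|>2|I|$, we have shown that $\sqrt{|J|}\le C\Gamma+\sqrt{2|I|}$. Lemma 12(c), together with (7) and (9), now gives (3). ∎

**Proof of Corollary 6.** Here $F_0=\hat{\mathbb E}|y|$. By Lemma 4, Jensen's inequality and Hoeffding's inequality, with high probability
$$F(\theta)\le F(\theta^*)+\frac1m\le R(f^*)+\varepsilon_n+\lambda\sqrt\beta+\frac1m,\qquad F_0\ge\mathbb E|y|-\varepsilon_n.$$
If $2\varepsilon_n>\Delta$, the claim is trivial. Otherwise $F(\theta)\le F_0-\Delta$. Apply Theorem 5 and use $\hat R(f_\theta)\le F(\theta)$. ∎

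### C.4 Proof of Theorem 7

Let $p=\varepsilon_n^{1/3}$. We may assume $p\ge C\varepsilon_n$, since otherwise the bound is trivial.

On average over the training set, at most $pm$ deleted units fire. By Markov's inequality, more than $k$ of them fire on at most a fraction $p/\alpha$ of the points. At every other point, Lemma 3 shows that deletion changes the output by at most $T$. Thus
$$\hat R(f_\theta^{\rm pr})\le\hat R(f_\theta)+S_\alpha+2p/\alpha.$$
By Lemma 12(b) with $G=[n]$, the remaining units have path norm at most $8KS_\alpha/(\alpha p^2)$. Apply Lemma 12(c) to $f^{\rm pr}_\theta$ with $J=\emptyset$, and use $\varepsilon_n=p^3$. ∎

### C.5 Proof of Lemma 8

Put
$$a=\alpha y_0,\qquad c=b^2/a,\qquad\bar\Phi=\delta H+2(H+1)(c+\delta).$$
Since $\langle z^*,|\psi(x_i)|\rangle\ge y_0$, we have $b\ge a$. In this proof, $C'$ and the constants in $O(\cdot)$ depend only on the quantities on which $\rho_0$ may depend.

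**Step 1: Bounds on a sublevel set.** Suppose $\Phi(z)\le\bar\Phi$. Each summand of $\Phi$ is nonnegative and at least $z_j/2-z_j^*\log2$, so $\|z\|_1\le C'$. The log-sum inequality over the features active at $x_i$ gives
$$\langle z,|\psi(x_i)|\rangle\ge y_0e^{-1-\bar\Phi/y_0}.$$
Moreover,
$$A\ge\alpha\langle z,|\psi|\rangle\ge\alpha|f|. \tag{11}$$
For ZSharp this follows from Lemma 2 with $g=\theta\odot\psi$, and for SAM it is immediate. Hence $N=\sqrt{2A}$ satisfies $1/C'\le N\le C'$, and $|r|\le C'$.

**Step 2: The update is multiplicative.** The ascent step multiplies $\theta_j$ by $1+\rho s\,\mathbf m_j\psi_j/N$. Since $\psi_j^3=\psi_j$, the perturbed residual $\tilde r$ satisfies
$$s\tilde r=|r|+\rho N+\kappa\rho^2/2\qquad\text{for some }|\kappa|\le1.$$
The descent step is therefore
$$z_j^+=z_j(1-\eta g_j)^2,\qquad g_j=\tilde r\,\big(\psi_j+\rho s\,\mathbf m_j|\psi_j|/N\big),$$
and $\|g\|_\infty^2\le C'(r^2+\rho^2)$ for $\rho\le1$. Take $\eta$ small enough that $\eta\|g\|_\infty\le1/2$. Using $-\log(1-u)\le u+u^2$ for $|u|\le1/2$, we get
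$$\Phi(z^+)-\Phi(z)\le-2\eta\langle g,z-z^*\rangle+C'\eta^2(r^2+\rho^2). \tag{12}$$

**Step 3: Progress in one step.** Let $A^*=\sum_j\mathbf m_j|\psi_j|z_j^*$. Whichever $k$ entries the mask keeps, $0\le A^*\le b$. Since $z^*$ interpolates,
$$\langle g,z-z^*\rangle=s\tilde r\Big(|r|+\rho\frac{A-A^*}N\Big)\ge X-\frac{r^2}4-C'\rho^3,$$
where
$$X=(|r|+\rho N)\Big(|r|+\rho\frac{A-b}N\Big).$$
We claim that, for small $\rho$,
$$X\ge r^2/2+\rho^2(A-c). \tag{13}$$
If $|r|>y_0/2$, this follows from $X=r^2+O(\rho)$. Otherwise (11) gives $A\ge a/2$. Writing $|r|=u\rho N$ with $u\ge0$, we have
$$X=\frac{r^2}2+\rho^2\big[A-b+Au^2+(3A-b)u\big].$$
Here
$$Au^2+(3A-b)u\ge-\frac{(b-3A)_+^2}{4A}\ge-\frac{(b-a)^2}{2a}\ge b-c,$$
which proves (13).

Combining these bounds with (12), for all sufficiently small $\eta$ and $\rho$,
$$\Phi(z^+)-\Phi(z)\le-2\eta\Big[\frac{r^2}8+\rho^2\Big(A-c-\frac\delta2\Big)\Big]. \tag{14}$$

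**Step 4: Summation.** By (14), a step raises $\Phi$ by at most $2\eta\rho^2(c+\delta)$. Induction shows that $\Phi\le\bar\Phi$ throughout the run, for every sequence of examples. Thus (14) applies at every step.

Sum (14) over the run, take expectations, and use $\Phi\ge0$ and $\Phi(z_0)\le\delta H$. The output satisfies
$$\tfrac18\,\mathbb E\hat{\mathbb E}r^2+\rho^2\,\mathbb E\hat{\mathbb E}A\le\rho^2(c+\delta).$$
Both claims follow once $\rho\sqrt{8(c+\delta)}\le\delta$. ∎

### C.6 Proof of Theorem 9

Let $\hat q_j$ be the empirical frequency with which feature $j$ is active. By the Chernoff bound, with probability at least $1-1/n$, every feature with $q_j\ge8\Lambda/n$ has $\hat q_j\ge q_j/2$. We may assume $q\ge8\Lambda/n$, since otherwise the claim is trivial.

Features with $\hat q_j=0$ keep weight zero. Every other feature has $\hat q_j\ge1/n$. If such a feature is rare, it follows that $q_j\le\min\{8\Lambda,n\bar q\}\,\hat q_j$.

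Split $z=z_{\rm c}+z_{\rm r}$ and $f=f_{\rm c}+f_{\rm r}$ into common and rare features. At most $k$ rare features are active at any point, so Lemma 2 gives $\langle z_{\rm r},|\psi|\rangle\le4A$. Consequently,
$$\hat{\mathbb E}|f_{\rm r}|\le4\hat{\mathbb E}A,\qquad\mathbb E_x|f_{\rm r}|\le4\min\{8\Lambda,n\bar q\}\,\hat{\mathbb E}A.$$
By (11),
$$\|z_{\rm c}\|_1\le\frac2q\sum_jz_j\hat q_j\le\frac{2}{\alpha q}\hat{\mathbb E}A.$$
Linear predictors with $\ell_1$ norm at most $\Pi$ have Rademacher complexity at most $\Pi\sqrt{2\log(2M)/n}$ [22, Ch. 26]. A union bound over integers $\Pi\le n$ gives, with high probability and for all $z_{\rm c}$,
$$R(f_{\rm c})\le\hat R(f_{\rm c})+C(1+\|z_{\rm c}\|_1)\sqrt{\Lambda/n}.$$
Since the loss is $1$-Lipschitz, these inequalities give
$$R(f)\le\hat{\mathbb E}|r|+C\big(1+\min\{\Lambda,n\bar q\}\big)\hat{\mathbb E}A+C\Big(1+\frac{\hat{\mathbb E}A}{\alpha q}\Big)\sqrt{\frac\Lambda n}.$$
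Apply Lemma 8 to $z^*$ restricted to the features seen in training, with $b=\alpha B$ and $\delta=\alpha$. This gives $\mathbb E\hat{\mathbb E}A\le2\alpha B^2/y_0$ and $\mathbb E\hat{\mathbb E}|r|\le\alpha$. Taking expectations over the run proves the theorem. ∎

### C.7 Proofs for SAM

**Proof of Proposition 10.** (a) For $\alpha=1$, Lemma 3 gives $|y|\le|r|+T$. Hence $\varphi(|y|)\le|r|+\lambda\sqrt T$, and $F\ge F_0$. To attain equality, fit $y_i$ by a private unit when $\lambda\sqrt{|y_i|}<|y_i|$, and leave the output at zero otherwise. The private units can be chosen to fire with total probability at most $\delta$. The risk is then at least $\mathbb E|y|-\delta$.

(b) Fit every label by such a private unit. Then $T_i=|y_i|$ for every $\alpha$. The nonzero eigenvalues of the Hessian are those of the Gram matrix $\big(\nabla f(x_i)\cdot\nabla f(x_{i'})/n\big)_{i,i'}$. For our network this matrix is diagonal, with entries $2\sqrt D|y_i|/n$. For any interpolator its diagonal entries are at least this large, by Lemma 3. The eigenvalues of a symmetric matrix majorize its diagonal, which proves the claim for every unitarily invariant norm.

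(c) By (b), a minimizer has equality in $|y_i|\le\sum_j|c_j(x_i)|\le\sum_je_j(x_i)$ for every $i$. Thus a unit firing on $x_i$ has $h_j(x_i)=\sqrt D|a_j|$, and $a_j$ has the sign of $y_i$.

If the unit fired on $d+1$ training points, affine independence would make its pre-activation constant. It would then fire on labels of both signs, which is impossible. So each unit fires on at most $d<n\varepsilon_n^{1/3}$ points and is deleted. ∎

**Proof of Proposition 11.** Let $z^*$ put weight $1$ on one private feature of each training point. Apply Lemma 8 with $\alpha=y_0=b=1$ and accuracy $\delta/n$. For SAM,
$$A-yf=2\sum_jz_j\mathbf 1\{\psi_j=-y\},\qquad yf\ge1-|r|.$$
It follows that
$$\mathbb E\sum_jz_j\,\hat{\mathbb P}(\psi_j=-y)\le\delta/n.$$
A feature that contradicts at least one training label has $\hat{\mathbb P}(\psi_j=-y)\ge1/n$, so these features have expected total weight at most $\delta$. ∎
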